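# Weight Thresholds for Domain-Liftability of Relational Marginal Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuželka and Wang proved that the relational marginal polytope of a Markov logic network (MLN) can be constructed in time polynomial in the domain size $n$, provided that the partition function can be computed in time polynomial in $n$ *and in the bit length of the weights*. We ask two questions about the last condition: (i) Can it be dropped, so that lifted inference at each fixed weight is enough? (ii) If not, how large are the weights that inference must handle? We answer both for MLNs with equality, universal hard constraints and rational multiplicative weights, assuming $\mathbf{ETIME}\neq\mathbf{NETIME}$. The first answer is no, already with three variables and one soft formula, and the same example makes weight learning intractable. For the second, when soft formulas have at most $k\ge2$ variables, we determine an integer $h_k(n)\sim\pi n^{k/2}/\sqrt6$ such that numerators and denominators up to $h_k(n)$ always suffice, whereas those up to $h_k(n)-1$ do not.

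## 1 Introduction

This paper is about how much lifted inference reveals about *relational marginal polytopes* (Kuželka et al. 2018). The polytope of a Markov logic network (Richardson and Domingos 2006) consists of the vectors of formula statistics that some distribution realizes in expectation. For the formulas $\mathit{ill}(x)$ and $\mathit{ill}(x)\wedge\mathit{met}(x,y)$, for example, it tells us which infection rates are compatible with which rates of risky encounters.

Kuželka and Wang (2020) showed that domain-liftability of the partition function implies domain-liftability of the polytope and of weight learning. Their definition of liftability makes the weights part of the input. The original definition (Van den Broeck 2011) has no such clause, and the data complexity studied by Beame et al. (2015) treats the weights as constants. The usual justification for the clause is that the known algorithms satisfy it anyway (Jaeger 2015). Later reductions, for polytopes (Kuželka 2020) and for cardinality constraints (Kuželka 2021), also use weights that change with the domain size. To our knowledge, no example separating the two definitions was known.

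We give such examples and determine how far the clause can be weakened. Our networks may use equality and universally quantified hard constraints. Such constraints also appear in the weight-learning results of Kuželka and Kungurtsev (2019) and Kuželka and Wang (2020). All hardness claims assume $\mathbf{ETIME}\ne\mathbf{NETIME}$. Our contributions are the following.

(i) The polytope of *any* list of quantifier-free formulas is, up to an affine isomorphism, a face of the polytope of a network in which the partition function and all fixed ground queries are tractable at every fixed rational weight (Theorem 5).

(ii) By interpolation, $n^k+1$ values of each weight suffice to construct the polytope of $k$-variable soft formulas. For $k\geq 2$ we show that $n^k$ values do not, whatever algorithm is used. This gives the exact threshold $h_k(n)$ (Theorem 9).

(iii) There is a universal three-variable sentence whose weighted model count is tractable for all fixed algebraic weights on all predicates, although polytope containment, exact expectations, weight learning and counting under a cardinality constraint are intractable (Theorem 10 and Corollary 11). This cannot happen with two variables.

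It is familiar from the Tutte polynomial that a hard polynomial can be easy at special points (Jaeger, Vertigan, and Welsh 1990). In our examples every rational weight is such a point. Multiplying by polynomials that vanish at more and more prescribed numbers is an old device (Stäckel 1895). The main work is to realize it with universal sentences. Their models are closed under substructures, so every damaged copy of an intended model must also be counted exactly.

Without hard constraints we prove less: no finite set of weights chosen in advance suffices (Theorem 7). Whether the two definitions differ for such networks remains open.

## 2 Preliminaries

### 2.1 First-Order Logic

Vocabularies are finite and relational. Formulas may use equality, and only queries contain constants. The domain is $\Delta=\{1,\dots,n\}$ with $n\ge2$. A *universal sentence* is the universal closure of a quantifier-free formula. We write $N(\alpha,\omega)$ for the number of groundings of $\alpha$ that hold in the world $\omega$. Truth values are identified with bits, and $\oplus$ is addition modulo 2.

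A linear order on $\Delta$ orders tuples lexicographically. The *cyclic successor* of a tuple is the next tuple, with the last one followed by the first. The *cyclic predecessor* of $v$ is denoted $v^-$. The condition "if $S(u,v)$ then $v$ is the cyclic successor of $u$" is universal: it says that $u\neq v$ and no tuple lies cyclically between them. It allows any subset of the successor edges to be present.

### 2.2 Complexity Classes ETIME and NETIME

These classes are deterministic and nondeterministic time $2^{O(\text{input length})}$. If they differ, some set $L_0$ of integers written in unary lies in $\mathbf{NP}\setminus\mathbf P$ (Book 1974).

Put $L=\{n:\lfloor n^{1/a}\rfloor\in L_0\}$ for a large constant $a$. Membership in $L$ is still not decidable in time polynomial in $n$. Moreover, $L$ has a one-tape verifier which, given $n$ in binary and a track of witness bits, halts within $\sqrt n$ steps for large $n$. Let $\pi_n$ be its acceptance probability on uniformly random bits. For large $n$,
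$$\pi_n=0\ \text{ if } n\notin L,\qquad \pi_n\ge2^{-\sqrt n}\ \text{ if } n\in L. \tag{1}$$

### 2.3 Markov Logic Networks and Weighted Model Counting

A *network* $\mathcal M$ consists of quantifier-free *soft formulas* $\alpha_1,\dots,\alpha_m$ and a universal sentence $\Phi_0$, the *hard constraints*. Its *partition polynomial* is
$$Z_n(t_1,\dots,t_m)=\sum_{\omega\models\Phi_0}\ \prod_{i=1}^m t_i^{N(\alpha_i,\omega)}.$$
For positive $t_i$, the probability of a world is its term divided by $Z_n$. Thus our *weights* are multiplicative, and the usual additive weight is $\ln t_i$. The *height* of a positive rational $p/q$ in lowest terms is $\max(p,q)$.

In weighted first-order model counting, each predicate $D$ has a weight $w(D)$ for its true atoms and a weight $\overline w(D)$ for its false atoms. The count $\mathbf{WFOMC}(\Psi,n,w,\overline w)$ sums, over the models of $\Psi$ on $\Delta$, the product of the weights of all ground atoms.

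### 2.4 Liftability

Running times are measured in bit operations.

**Definition 1 (Notions of liftability).** A network is

- *uniformly liftable* if $Z_n(\mathbf t)$ can be computed for all positive rational $\mathbf t$ in time polynomial in $n$ and the bit length of $\mathbf t$;
- *liftable up to height $h(n)$* if one algorithm computes $Z_n(\mathbf t)$ in time polynomial in $n$ whenever all weights have height at most $h(n)$;
- *liftable at fixed weights* if, for each positive rational $\mathbf t$, the value $Z_n(\mathbf t)$ can be computed in time polynomial in $n$.

The first notion is that of Kuželka and Wang. Two-variable networks satisfy it (Van den Broeck 2011; Beame et al. 2015). Finitely many polynomials $Z_n$ can be stored in a table, so only large $n$ matter. In particular, the second notion implies the third if $h(n)\to\infty$.

## 3 Relational Marginal Polytopes

**Definition 2 (Kuželka et al. 2018).** Let $\alpha_i$ have $k_i$ variables. The polytope $\mathbf{RMP}(\mathcal M,n)$ is the convex hull of the points $\big(N(\alpha_i,\omega)/n^{k_i}\big)_{i\le m}$ with $\omega\models\Phi_0$. For a list $\Gamma$ of formulas without hard constraints we write $\mathbf{RMP}(\Gamma,n)$.

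A point is in the *$\eta$-interior* if the polytope contains the ball of radius $\eta$ around it, taken within the affine hull of the polytope. We call containment *tractable* if membership of a rational point can be decided in time polynomial in $n$ and in the values of its numerators and denominators.

**Theorem 1 (Kuželka and Wang 2020).** *If $\mathbf{ETIME}\ne\mathbf{NETIME}$, there is a list $\Gamma$ of quantifier-free formulas for which containment in $\mathbf{RMP}(\Gamma,n)$ is not tractable.*

Up to scaling, the polytope is the convex hull of the exponent vectors of $Z_n$. A few values of $Z_n$ need not determine it.

**Example 2.** Three worlds with counts $0,0,2$ give the polynomial $t^2+2$. Three worlds with counts $1,1,1$ give $3t$. These agree at $t=1$ and $t=2$, but one polytope is a segment and the other is a point.

We will use the following general form of this example.

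**Lemma 1.** *Let $R\in\mathbb Z[t]$ have degree $d\ge1$, a positive leading coefficient and $R(1)=0$. There are an integer $B$ and maps $j^+,j^-:\{0,1\}^B\to\{0,\dots,d\}$ such that $\max j^-<\max j^+=d$ and*
$$\sum_r t^{j^+(r)}=F(t)+R(t),\qquad\text{where}\quad F(t)=\sum_r t^{j^-(r)}.$$
*The number $B$ is at most linear in the bit length of $R$. The polynomial $F$ and the values $j^\pm(r)$ are computable in polynomial time.*

*Proof.* Separate the positive and negative coefficients to write $R=R^+-R^-$. Put $\rho=R^+(1)=R^-(1)$ and $B=\lceil\log_2\rho\rceil$. List the exponents of $R^\pm$ in increasing order, each repeated as often as its coefficient, and append $2^B-\rho$ zeros. Let $j^\pm(r)$ be the entry with index $r$, which can be found from partial sums of the coefficients. Then $F=R^-+2^B-\rho$, and $\deg R^-<d$. ∎

## 4 Lifted Reductions That Use Few Weights

We first record what is sufficient. The next statement is the known interpolation argument (Beame et al. 2015; Kuželka 2021).

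**Proposition 3.** *Let all soft formulas have at most $k$ variables. Let $W_n$ be a set of more than $n^k$ positive rationals that can be listed in time polynomial in $n$. Suppose $Z_n$ can be evaluated on $W_n^m$ in polynomial time. Then the network is uniformly liftable and its polytope can be constructed in polynomial time.*

*Proof.* The degree of $Z_n$ in each variable is at most $n^k$. Interpolating one variable at a time therefore gives all its coefficients. The polytope is then the convex hull of polynomially many known points in fixed dimension. ∎

Let $h_k(n)$ be the least $h$ such that more than $n^k$ positive rationals have height at most $h$. Coprime pairs have density $6/\pi^2$, so $h_k(n)\sim\pi n^{k/2}/\sqrt6$. By Proposition 3, liftability up to height $h_k(n)$ is sufficient.

A transcendental weight can carry more information than a rational one. This is why our negative results stop at algebraic weights. The proof below uses the method of Kannan, Lenstra, and Lovász (1988).

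**Proposition 4.** *Suppose a network has one soft formula and that $Z_n(e)$, where $e$ is Euler's number, can be approximated within $2^{-b}$ in time polynomial in $n$ and $b$. Then the conclusions of Proposition 3 hold.*

*Proof.* Write $Z_n=\sum_{i=0}^Dc_it^i$ with $D=n^{k_1}$. Let $H=2^{\mathrm{poly}(n)}$ be the number of all worlds, so that $\sum c_i\le H$. Compute integers $a_i$ within 1 of $2^be^i$ and an integer $a$ within 1 of $2^bZ_n(e)$. Consider the lattice of vectors
$$\Big(r_0,\dots,r_D,\ r,\ \sum_i r_ia_i+ra\Big),\qquad r_i,r\in\mathbb Z.$$
The choice $r_i=c_i$, $r=-1$ has norm at most $2(H+1)$. Hence the algorithm of Lenstra, Lenstra, and Lovász (1982) finds a nonzero vector of norm at most $\Lambda=2^{D+2}(H+1)$.

For this vector put $P=\sum r_it^i+rZ_n$. The absolute values of its coefficients sum to at most $\Lambda'=(D+1+H)\Lambda$, and $|P(e)|\le2^{-b}(D+3)\Lambda$. If $P\ne0$, Theorem 4 of Nesterenko and Waldschmidt (1996) gives
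$$|P(e)|\ge\exp\big(-1.3\cdot10^5D^2(\ln\Lambda'+D)\big).$$
A polynomially large $b$ therefore forces $P=0$. Then $r\ne0$, and $c_i=-r_i/r$. ∎

## 5 Complexity of the Containment Test under Lifted Inference

We now show that any polytope $\mathbf{RMP}(\Gamma,n)$ can be hidden from inference at fixed weights. A *ground query* is a Boolean combination of ground atoms.

**Theorem 5.** *For every list $\Gamma=(\gamma_1,\dots,\gamma_m)$ of quantifier-free formulas there is a network $\mathcal M$ with hard constraints such that:*

1. *$\mathcal M$ is liftable up to height $n$. For weights of height at most $n$, the probability of any fixed ground query, given any fixed ground evidence of positive probability, is also computable in time polynomial in $n$.*
2. *For every $n\ge2$, the polytope $\mathbf{RMP}(\Gamma,n)$ is affinely isomorphic to a face of $\mathbf{RMP}(\mathcal M,n)$.*

*Proof idea.* To each grounding of each formula we attach $n^2$ coins, whose parity is tied to the truth value of the grounding. At weight $t$, the coin indexed by $(p,q)$ has odds $qt:p$. If $t$ has height at most $n$, one coin is exactly fair, so both truth values receive the same total weight. The polytope still distinguishes them, because only even parity allows every coin to show zero.

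*Proof.* Let $\sigma$ be the vocabulary of $\Gamma$, and put $\gamma_{m+i}=\neg\gamma_i$. Let $\mathbf x$ denote the $k_i$ variables of $\gamma_i$, and let $u,v$ denote pairs of variables. Add a binary predicate $<$ and, for every $i\le 2m$, predicates
$$A_i(\mathbf x,v),\quad C_i(\mathbf x,v),\quad M_i(\mathbf x,v,z),\quad S_i(\mathbf x,u,v).$$
The soft formulas are the atoms $A_i(\mathbf x,v)$ and $S_i(\mathbf x,u,v)$. With $i$ and $\mathbf x$ suppressed, the hard constraints are:

- **(H1)** $<$ is a strict linear order.
- **(H2)** If $S(u,v)$, then $v$ is the cyclic successor of $u$.
- **(H3)** For $v=(p,q)$, at most one $z$ satisfies $M(v,z)$. Such a $z$ must satisfy $z<p$ if $A(v)$ is false, and $z<q$ if $A(v)$ is true.
- **(H4)** If $S(u,v)$, then $C(v)=C(u)\oplus A(v)\oplus(\gamma\wedge v<_{\rm lex}u)$.

All four are universal.

**The partition function.** Fix the order and the $\sigma$-atoms, and identify elements with their ranks $1,\dots,n$. The remaining atoms split into independent *gadgets*, one for each $(i,\mathbf x)$. Consider one gadget. Let $t$ and $s$ be the weights of $A_i$ and $S_i$, and let $b$ be the truth value of $\gamma_i(\mathbf x)$.

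For $v=(p,q)$, constraint (H3) leaves $p$ choices of $M(v,\cdot)$ when $A(v)$ is false, and $q$ choices when it is true. Summing over $A(v)$, $M(v,\cdot)$ and $S(v^-,v)$ gives a matrix indexed by $(C(v^-),C(v))$:
$$T_v=(p+qt)J+s\,(pI+qtX)X^{b_v},\qquad J=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Here $b_v=b$ for the first pair and $b_v=0$ for the others. The total weight of the gadget is the trace of $\prod_vT_v$. All these matrices have eigenvectors $(1,1)$ and $(1,-1)$, so the trace is
$$(2+s)^{n^2}\prod_{p,q\le n}(p+qt)\ +\ (-1)^b s^{n^2}\prod_{p,q\le n}(p-qt). \tag{2}$$

If $t$ has height at most $n$, the second term vanishes. Then $Z_n$ is the product of $n!$, the number of $\sigma$-worlds, and the first term of (2) for each gadget. This is computable in polynomial time.

**Queries.** Suppose the query and evidence together name $j$ elements. There are only constantly many truth assignments to the atoms over these elements, so it suffices to find the total weight of the worlds extending one assignment.

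Enumerate the at most $n^j$ choices of ranks for the named elements that agree with the assignment. Each choice accounts for $(n-j)!$ orders, which contribute equally.

If $\mathbf x$ contains an unnamed element, its gadget has no assigned atom. It contributes the first term of (2), regardless of the $\sigma$-atoms.

If $\mathbf x$ consists of named elements, the assignment determines $b$. Assigned $A$-, $M$- and $S$-atoms restrict the sums defining the matrices $T_v$, and an assigned $C$-atom replaces one column by zeros. An assignment violating (H2) has weight zero. So this gadget contributes the trace of a product of $n^2$ explicit $2\times2$ matrices.

Finally, each unassigned $\sigma$-atom contributes a factor 2. This proves part 1.

**The face.** Every world has $N(S_i)\le n^{k_i+2}$. Consider the face on which all these bounds are tight. In its worlds every successor edge is present. Adding (H4) around the cycle shows that the number of true atoms $A_i(\mathbf x,\cdot)$ has parity $\gamma_i(\mathbf x)$. Hence $N(A_i)\ge N(\gamma_i)$, and
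$$N(A_i)+N(A_{m+i})\ge n^{k_i}\qquad(i\le m).$$
Making these inequalities tight as well gives a smaller face, whose worlds satisfy $N(A_i)=N(\gamma_i)$ for all $i$.

Conversely, every $\sigma$-world extends to a world in this face. Choose any order, include all successor edges, and leave the $M_i$ and $C_i$ empty. Make $A_i(\mathbf x,v)$ true exactly when $v$ is the first pair and $\gamma_i(\mathbf x)$ holds.

The face is therefore the image of $\mathbf{RMP}(\Gamma,n)$ under an injective affine map. This map sends $\theta$ to the point with coordinate $\theta_i/n^2$ for $A_i$, coordinate $(1-\theta_i)/n^2$ for $A_{m+i}$, and coordinate $1/n^2$ for every $S_i$. ∎

The map increases numerators and denominators only polynomially, so Theorem 1 gives the separation.

**Corollary 6.** *If $\mathbf{ETIME}\ne\mathbf{NETIME}$, there is a network with hard constraints whose containment test is not tractable, although its partition function and all its fixed ground queries are computable in polynomial time at every fixed positive rational weight vector.*

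### 5.1 Networks without Hard Constraints

Without hard constraints we can still hide a polytope from any given finite set of weights.

**Theorem 7.** *Let $W$ be a finite set of positive rationals and $\Gamma$ a list of quantifier-free formulas. There is a network without hard constraints whose partition function is computable in polynomial time when all weights lie in $W$, and whose polytope has a face affinely isomorphic to $\mathbf{RMP}(\Gamma,n)$ for all $n\ge2$. If $\mathbf{ETIME}\ne\mathbf{NETIME}$, its containment test is not tractable for a suitable $\Gamma$.*

*Proof.* Apply Lemma 1 to $R=\prod_{p/q\in W\cup\{1\}}(qt-p)$. Put $d'=\max j^-<d$, and choose $a$ with $2^a\ge d$. Again let $\gamma_{m+i}=\neg\gamma_i$. For each $i\le2m$, take $B$ new atoms with arguments $(\mathbf x,y,y')$, and let $r\in\{0,1\}^B$ be their truth values.

The soft formula $\beta_i(\mathbf x,y,y',z_1,\dots,z_a)$ says that $y\ne y'$, that every $z_l$ equals $y$ or $y'$, and that the integer with binary digits $[z_l=y']$ is less than $j^\pm(r)$. The sign is $+$ exactly when $\gamma_i(\mathbf x)$ holds.

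Each $(\mathbf x,y,y')$ with $y\ne y'$ accounts for exactly $j^\pm(r)$ true groundings. For $t_i\in W$, summing over $r$ gives $F(t_i)$ for either sign. Hence $Z_n$ is a known power of 2 times $\prod_iF(t_i)^{n^{k_i}n(n-1)}$.

For every world,
$$N(\beta_i)\le n(n-1)\big(d'n^{k_i}+(d-d')N(\gamma_i)\big),$$
and each $\sigma$-world has an extension in which all these bounds are tight. The sum of the right-hand sides over $i\le 2m$ does not depend on the world. So the face maximizing $\sum_iN(\beta_i)$ is the image of $\mathbf{RMP}(\Gamma,n)$ under the injective affine map that they define. Hardness follows from Theorem 1 as before. ∎

For $b=0$ and $b=1$, expression (2) gives two different polynomials that agree at each fixed positive rational weight once $n$ is large. This particular effect requires hard constraints. The proof uses binomial series in the manner of Mahler (1958).

**Proposition 8.** *Take two networks without hard constraints, each with $m$ soft formulas. Suppose that for each vector of positive integer weights their partition functions agree for all large $n$. Then their partition polynomials agree for all $n$.*

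*Proof.* The number of worlds $Z_n(\mathbf 1)$ is 2 raised to a polynomial in $n$, so it agrees for all $n$. Let every $t_i\equiv1\pmod3$, and let $k\ge1$ bound the number of variables in a formula. Write the factor of each grounding as $1+(t_i-1)[\text{it is true}]$ and expand the product. Averaging over all worlds gives
$$Z_n(\mathbf t)/Z_n(\mathbf 1)=\sum_{v\ge0}\binom nv a_v,$$
where $a_v$ collects the sets of groundings that use exactly the elements $1,\dots,v$.

The number $a_v$ does not depend on $n$. Each such set has at least $v/k$ members, so $a_v\in3^{\lceil v/k\rceil}\mathbb Z[1/2]$. The series thus converges uniformly in the 3-adic metric and is 3-adically continuous in $n$. Since $n+3^l\to n$ in this metric, agreement for large $n$ gives agreement for all $n$. Polynomials that agree on the infinite grid $\{1,4,7,\dots\}^m$ are equal. ∎

## 6 Sharp Bounds on Weights and Variables

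To match Proposition 3 exactly, we let the hard constraints run a randomized computation.

A *sampler* with parameters $c\ge k\ge1$ is a one-dimensional cellular automaton with states in $\{0,1\}^b$, a nearest-neighbour rule $\delta$, a border state $\#$ and a constant $\ell\geq 1$. It runs for $\ell n^c$ steps on $n^c$ cells, with $\#$ beyond both ends. Initially the first bits of the cells are independent and uniformly random, and all other bits are zero. Its *output* consists of the final first bits of the first $n^k$ cells. Let $G_n(t)$ be the probability generating function of the number of ones in the output.

The next lemma uses a computation tableau, as Beame et al. (2015) do. Their sentence has existential quantifiers, which we cannot use to force the successor edges. Instead, we make the worlds with missing edges easy to count.

**Lemma 2.** *For every sampler there are a constant $\kappa\geq 1$ and a network with soft formulas $A(y_1,\dots,y_k)$ and $S(x,y)$ such that, with $K=2^{\kappa n^c+n^k}$,*
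$$\frac{Z_n(t,s)}{n!\,2^{n^c}}=(1+t)^{n^k}\sum_{j=0}^{n-1}\binom nj s^jK^{\,n^c-j^c}\ +\ 2^{n^k}s^nG_n(t). \tag{3}$$
*The relation $S$ is irreflexive. A world with any prescribed $A$ and any prescribed number $j<n$ of $S$-edges can be built in polynomial time. If $c=1$, the network uses three variables and predicates of arity at most two.*

*Proof.* The hard constraints first say that $<$ is a strict linear order and that $S$ contains only cyclic successor edges on $\Delta$. Call a $c$-tuple *live* if each of its coordinates has an incoming $S$-edge.

Add a $c$-ary predicate $\mathit{Rand}$ and a $(c+k)$-ary predicate $C$. Add arrays $T_0,\dots,T_\ell$ and $U_i,V_i$ for $0\le i<\ell$. Each array assigns a state to every pair of $c$-tuples, using $b$ predicates. The first tuple $\mathbf x$ represents time and the second tuple $\mathbf y$ represents a cell. Impose the following rules.

- **(R1)** For live $\mathbf x$, the entry $T_0(\mathbf x,\mathbf y)$ is $(\mathit{Rand}(\mathbf y),0,\dots,0)$ if $\mathbf x$ is first, and $T_\ell(\mathbf x^-,\mathbf y)$ otherwise.
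- **(R2)** For live $\mathbf y$, the pair $\big(U_i(\mathbf x,\mathbf y),V_i(\mathbf x,\mathbf y^-)\big)$ is $(\#,\#)$ if $\mathbf y$ is first, and $\big(T_i(\mathbf x,\mathbf y^-),T_i(\mathbf x,\mathbf y)\big)$ otherwise.
- **(R3)** $T_{i+1}=\delta(U_i,T_i,V_i)$ at every $(\mathbf x,\mathbf y)$.
- **(R4)** For live $\mathbf x$ and $\mathbf a\in\Delta^k$, the bit $C(\mathbf x,\mathbf a)\oplus C(\mathbf x^-,\mathbf a)$ is zero if $\mathbf x$ is not first. If $\mathbf x$ is first, it equals $A(\mathbf a)\oplus o(\mathbf a)$, where $o(\mathbf a)$ is the first bit of $T_\ell\big(\mathbf x^-,(x_1,\dots,x_{c-k},\mathbf a)\big)$.

These rules are universal. To state a rule for live $\mathbf x$, quantify universally over $\mathbf w$ and use the premise $\bigwedge_iS(w_i,x_i)$. Under this premise, $x_i$ is minimal exactly when $x_i<w_i$. Coordinate $i$ of $\mathbf x^-$ is $w_i$ if all later coordinates of $\mathbf x$ are minimal, and is $x_i$ otherwise. A finite case distinction therefore makes the rule quantifier-free. For $c=1$ each rule needs three variables.

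Now fix the order, $\mathit{Rand}$ and a set of $j$ edges. Exactly $g=n^c-j^c$ tuples are not live. List the array entries by increasing $\mathbf x$, and for each $\mathbf x$ in the order $T_0,U_0,V_0,T_1,\dots,T_\ell$. Every entry is either free or determined from earlier entries by exactly one instance of (R1)–(R3). Each of $T_0$, the $U_i$ and the $V_i$ has $gn^c$ free entries. So the arrays can be filled in $2^{\kappa gn^c}$ ways, where $\kappa=b(2\ell+1)$.

For each $\mathbf a$, rule (R4) prescribes differences along a cycle from which $g$ edges have been removed. If $j<n$, the cycle falls into $g\ge1$ paths, so there are $2^g$ solutions for either value of $A(\mathbf a)$. Thus every choice of $A$ has exactly $K^g$ completions. This gives the first term of (3), and following the rules constructs a completion.

If $j=n$, the arrays record the actual run of the sampler. The cycle then has two solutions if $A(\mathbf a)$ equals the output bit $o(\mathbf a)$, and none otherwise. This gives the second term. ∎

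We can program a sampler as a one-tape Turing machine. The automaton first counts its cells in linear time: it shifts one token from each cell to the left end, where each arrival increments a binary counter whose carries travel right. It then simulates the machine step by step. Hence, for large $n$, a sampler can run any machine that receives $n$ in binary and a track of random bits, stays within $n^c$ cells, and takes $O(n^c)$ steps.

Both remaining theorems use the following machine. It computes a polynomial $R_n$ of degree $d\le n^k$ satisfying the hypotheses of Lemma 1. It draws $r\in\{0,1\}^B$ and runs the verifier for $L$ on independent random bits. It outputs $n^k-d+j^+(r)$ ones if the verifier accepts, and $n^k-d+j^-(r)$ ones otherwise. Then
$$G_n(t)=2^{-B}\,t^{\,n^k-d}\big(F(t)+\pi_nR_n(t)\big). \tag{4}$$

At a root of $R_n$, this expression does not involve $\pi_n$. On the other hand, $\deg F<d$. By (1), the coefficient of $t^{n^k}$ is therefore nonzero exactly when $n\in L$, for large $n$.

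**Theorem 9.** *Assume $\mathbf{ETIME}\ne\mathbf{NETIME}$ and let $k\ge2$. Let $W_n$ be a set of at most $n^k$ positive rationals that contains 1 and can be listed in time polynomial in $n$. Then there is a network with hard constraints and two soft formulas, each with at most $k$ variables, such that $Z_n$ can be evaluated on $W_n^2$ in polynomial time but containment is not tractable.*

*Consequently, among networks whose soft formulas have at most $k$ variables, with no bound on the variables in hard constraints, liftability up to height $h_k(n)$ implies tractable containment and liftability up to height $h_k(n)-1$ does not.*

*Proof.* Take $R_n=\prod_{p/q\in W_n}(qt-p)$. The machine runs in polynomial time, so it is a sampler for a large enough $c$. Apply Lemma 2. For $t\in W_n$ and any rational $s$, equations (3) and (4) give $Z_n(t,s)$ in polynomial time.

Every world has at most $n^k$ true $A$-atoms and at most $n$ edges. So $(1,1/n)$ lies in the polytope exactly when one world attains both bounds, that is, when $t^{n^k}s^n$ occurs in (3). For large $n$ this is equivalent to $n\in L$.

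The positive half of the last statement is Proposition 3. For the negative half, let $W_n$ consist of the positive rationals of height less than $h_k(n)$. ∎

Next we minimize the number of variables and allow weights on every predicate.

**Theorem 10.** *Assume $\mathbf{ETIME}\ne\mathbf{NETIME}$. There is a universal three-variable sentence $\Psi$ with only binary predicates, one of them $E$, such that the following hold. Here $\mathcal M$ is the network with hard constraints $\Psi$ and the single soft formula $E(x,y)$.*

1. *For all fixed complex algebraic weights $w,\overline w$, the count $\mathbf{WFOMC}(\Psi,n,w,\overline w)$ can be computed exactly in time polynomial in $n$.*
2. *No polynomial-time algorithm decides whether $2/n\in\mathbf{RMP}(\mathcal M,n)$, or counts the models of $\Psi$ with $|E|=2n$.*
3. *There is no fixed positive rational weight at which the expectation of $|E|$ in $\mathcal M$ can be computed exactly in polynomial time.*

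*Proof.* Let $P_1=t-1,P_2,\dots$ be a computable enumeration, without repetition, of the nonconstant primitive irreducible integer polynomials with positive leading coefficient. Run a program that prints the products $P_1,\ P_1P_2,\ \dots$ for $\lceil\log_2n\rceil$ steps, and let $R_n$ be the last product completed. Then $d,B=O(\log n)$, and each algebraic number is a simple root of $R_n$ for all large $n$.

With $k=1$, our machine takes $O(n)$ steps within $n$ cells, including the sweep that writes the output. So Lemma 2 applies with $c=1$.

Merge $A$ and $S$ into one predicate $E$, with $A$ on the diagonal and $S$ off it. Equation (3) becomes
$$Z_n(t)=n!\,2^n\Big[(1+t)^n\big((t+K)^n-t^n\big)+(2t)^nG_n(t)\Big],\qquad K=2^{(\kappa+1)n}. \tag{5}$$
Lemma 3 in the appendix rewrites the hard constraints as a sentence $\Psi$, without changing $Z_n$, so that every other predicate is binary and has exactly $\binom n2$ true atoms.

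For part 1, the predicates other than $E$ contribute the same explicit factor in every model. If $\overline w(E)=0$, the count is zero for $n\ge3$, since $|E|\le2n<n^2$. Otherwise the remaining factor is $\overline w(E)^{n^2}Z_n(t)$ with $t=w(E)/\overline w(E)$. For large $n$ we have $R_n(t)=0$. We can then evaluate (4) and (5) in polynomial time in the fixed number field generated by the weights.

For part 2, the point $2/n$ is in the polytope exactly when some model has $|E|=2n$. By (4) and (5), this holds for large $n$ exactly when $n\in L$.

For part 3, the expectation is $tZ_n'(t)/Z_n(t)$, so by part 1 it reveals $Z_n'(t)$. For large $n$, this derivative is a polynomial-time computable quantity plus
$$\pi_n\cdot n!\,2^{2n-B}\,t^{2n-d}R_n'(t).$$
The root $t$ is simple, so $R_n'(t)\neq0$. We can therefore recover $\pi_n$ and decide $L$. ∎

### 6.1 A Corollary for Weight Learning

Suppose the statistics of a training world lie in the $\eta$-interior of the polytope. For uniformly liftable networks, weights whose log-likelihood is within $\varepsilon$ of the optimum can be found in time polynomial in $n$, $1/\varepsilon$ and $1/\eta$ (Kuželka and Kungurtsev 2019; Kuželka and Wang 2020). Liftability at fixed weights is not enough for this either.

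**Corollary 11.** *Assume $\mathbf{ETIME}\ne\mathbf{NETIME}$. For the network of Theorem 10, weight learning cannot be done in time polynomial in $n$, even with $\varepsilon=1$ and $\eta=1/n^2$.*

*Proof.* Using Lemmas 2 and 3, build a training world with $n-2$ edges and all $A$-atoms true. It has $|E|=2n-2$. The polytope contains $[0,(2n-1)/n^2]$, so the interiority condition holds.

Let $n$ be large and substitute $u=nK/t$. By (5), the likelihood is proportional to $f(u)=u^2/D(u)$, where
$$D(u)=(1+1/t)^n\big((1+u/n)^n-1\big)+2^nt^{-n}G_n(t).$$
This is a polynomial in $u$ with nonnegative coefficients. Its cubic coefficient is at least $\binom n3/n^3\ge1/27$. Let $a_0$ be its constant term. For $u\le n/4$ we have $t\ge4K$, so $(1+1/t)^n\le2$ and $2^nt^{-n}G_n(t)\le a_0+1$. Hence
$$D(u)\le a_0+2e^u\qquad(0<u\le n/4).$$
Any weight the learner may return satisfies $f(u)\ge e^{-1}\sup f$.

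If $n\notin L$, then $a_0=0$ and $f(1)\ge1/(2e)$. Since $f(u)\le27/u$ for all $u>0$, the returned weight has $u\le54e^2<400$.

If $n\in L$, then (1) and (4) give $a_0\ge2^{n-\sqrt n-B}\ge e^{n/4}$. Thus $f(n/4)\ge n^2/(48a_0)$. Since $f(u)\le u^2/a_0$ for all $u>0$, the returned weight has $u\ge n/\sqrt{48e}>n/12$.

So the returned weight, given as either $t$ or $\ln t$, decides whether $n\in L$. ∎

## 7 Conclusion

For networks with equality and universal hard constraints, and assuming $\mathbf{ETIME}\ne\mathbf{NETIME}$, lifted inference at all fixed rational weights is strictly weaker than lifted inference with the weights as input. It yields neither tractable polytopes nor tractable weight learning. For soft formulas with at most $k\ge2$ variables, the gap closes exactly at height $h_k(n)$.

We do not know whether the two notions differ for quantifier-free networks without hard constraints. Under the same assumption, Theorem 7 rules out a reduction that uses one finite set of weights for all such networks. Proposition 8 shows that a separation would need a mechanism different from the gadget of Theorem 5.

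## Appendix: A Lemma Used in Theorem 10

A *tournament* is an irreflexive relation that contains exactly one of $(x,y)$ and $(y,x)$ whenever $x\ne y$. This is a universal condition with two variables.

**Lemma 3.** *Let $\Psi'$ be a universal three-variable sentence over unary and binary predicates that makes $<$ a strict linear order. Let $E$ be another of its binary predicates. There is a universal three-variable sentence $\Psi$ over binary predicates that makes every predicate other than $E$ a tournament. For $n\ge2$, there is a polynomial-time bijection from the models of $\Psi'$ to those of $\Psi$ that preserves $E$.*

*Proof.* First, split each binary predicate other than $<$ and $E$ into an irreflexive binary predicate and a unary predicate for its diagonal. Write the resulting sentence as $\forall x,y,z\ \psi(x,y,z)$. For $n\ge2$, it is equivalent to
$$\forall x,y,z:\ \neg(x=y=z)\ \Rightarrow\ \psi(x,y,z)\wedge\psi(x,x,x).$$

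Second, replace each unary predicate $U$ by an irreflexive binary predicate $U'$, and require that $U'(x,y)\Leftrightarrow U'(x,z)$ whenever $y,z\ne x$. Under the displayed premise, each $v\in\{x,y,z\}$ differs from at least one of $x,y,z$. We may therefore replace $U(v)$ by $U'(v,x)\vee U'(v,y)\vee U'(v,z)$.

Third, replace each of the new irreflexive predicates $D$ by two tournaments $D^+$ and $D^-$, reading $D(x,y)$ as
$$\big(x<y\wedge D^+(x,y)\big)\vee\big(y<x\wedge D^-(x,y)\big).$$
Given the order, $D$ and the pair $(D^+,D^-)$ determine each other.

Each step is a polynomial-time bijection on models, preserves $E$ and uses at most three variables. The order itself is already a tournament. ∎
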